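# A tree-like spectral phase of sparse antagonistic random matrices, just above percolation and at strong diagonal disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

**On a tree, an antagonistic matrix has all its eigenvalues in the vertical strip spanned by its diagonal entries. We ask how far, in total, the cycles of an Erdős–Rényi graph push the eigenvalues out of this strip. We work with the Interaction-like and Jacobian-like ensembles of Giammanco, Valigi and Cammarota, which have uniformly distributed weights. We prove that there is a constant $c_0>1$, which we do not compute, with the following property. For connectivity $1\le c\le c_0$ and any diagonal disorder, the expected sum of the distances of all $N$ eigenvalues from the strip stays bounded as $N\to\infty$. The same holds for Interaction-like matrices at any connectivity once the disorder $d$ exceeds an explicit value. For every $c>1$ the spectrum of the giant component fills the strip, so in these regimes the limiting support is exactly the strip. In particular, without disorder the support has zero width on a whole interval of supercritical connectivities. By contrast, for Interaction-like matrices with large $c$ and $d\le c^{1/5}$, the sum is at least $N$ with high probability.**

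## 1 Introduction

Whether a large ecosystem returns to equilibrium after a perturbation depends on the real parts of the eigenvalues of a matrix supported on its interaction network. Predator–prey, or *antagonistic*, interactions are special in this respect. On a tree, a diagonal change of basis makes them antisymmetric, and the spectrum then stays in the vertical strip spanned by the diagonal entries [3]. Any eigenvalue outside this strip is due to cycles.

In dense networks the cycles dominate, and the eigenvalues fill an ellipse [4, 5]. Sparse networks have been studied with the cavity method [6]. For antagonistic Erdős–Rényi graphs it predicts a spectrum of finite width, with a reentrance near the real axis at low connectivity $c$ [2].

Giammanco, Valigi and Cammarota [1] added diagonal disorder of strength $d$ and found five phases numerically. Their discontinuous transition line marks the disorder at which a segment of real eigenvalues overtakes the rest of the spectrum. They expected this line to reach $d=0$ at the percolation threshold $c=1$, above which the graph has an extensive number of independent cycles. Their data approach zero faster, and they suggest that this is a numerical artefact.

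Here we introduce the total distance of all the eigenvalues from the strip, which we call the *excess*. We ask whether extensively many cycles must produce an extensive excess. They need not: on an interval of connectivities above $1$, the expected excess is bounded uniformly in the size of the system. The transition line therefore does not end at $c=1$. We also identify the support in this phase, and prove that the phase ends at high connectivity.

The closest rigorous results that we know concern other ensembles. For unweighted directed Erdős–Rényi graphs, Coste and Zhu [7] prove that the limiting spectrum has outer radius $\sqrt c$ for every $c>1$, so there percolation does suffice. For Hermitian percolation on regular trees, Becker and Oltman [8] prove that infinite clusters appear before absolutely continuous spectrum; see also [9]. The idea that localisation protects eigenvalues from non-reciprocal couplings is due to Hatano and Nelson [10], and was analysed on a ring in [11]. Results on infinite trees cannot bound the excess, because it vanishes on every tree. We have to control all the cycles of the finite graph, including those of length proportional to $N$.

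Section 2 defines the models. Section 3 expresses the excess through the cycles of the graph. Section 4 states the results and Section 5 discusses them. The proofs are completed in Appendices A–D.

## 2 Random matrix models

Let $G$ be the Erdős–Rényi graph on $N$ nodes with edge probability $c/N$, where $c$ is fixed. The matrix $\mathbf W$ vanishes except on the edges of $G$. Independently on each edge, $W_{ij}$ and $W_{ji}$ receive opposite signs, chosen by a fair coin, and independent moduli, uniform on $[0,\sqrt3]$. We write $u,l$ for two such moduli. The product

$$w_{ij}=-W_{ij}W_{ji}$$

has density $\frac13\log(3/w)$ on $[0,3]$ and mean $3/4$.

### 2.1 Interaction-like matrices

These are $\mathbf A=\operatorname{diag}(a_i)+\mathbf W$, with the $a_i$ independent and uniform on $[-d,d]$, $d\ge0$. We set

$$e_\pm=\pm d,\qquad b_i(z)=z-a_i .$$

### 2.2 Jacobian-like matrices

These are $\mathbf J=\operatorname{diag}(x_i)(\mathbf W-\mathbf 1)$, with the $x_i$ independent and uniform on $[1-d_x,1+d_x]$, $0\le d_x\le1$. We set

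$$e_\pm=-1\pm d_x,\qquad b_i(z)=1+z/x_i .$$

### 2.3 The strip and the excess

In both ensembles, the eigenvalues $\lambda_1,\dots,\lambda_N$ are the zeros of $\det\mathbf B(z)$, where $\mathbf B(z)=\operatorname{diag}(b_i(z))-\mathbf W$. The strip and the excess are

$$\Sigma=\{z:e_-\le\Re z\le e_+\},\qquad \mathcal D_N=\sum_{j=1}^N\operatorname{dist}(\lambda_j,\Sigma).$$

For $d=0$ the excess is $\sum_j|\Re\lambda_j|$. Isolated nodes, which are discarded in [1], do not contribute to it.

All the $\Re b_i$ are positive to the right of $\Sigma$ and negative to its left. Moreover,

$$|b_i(z)|\ge|y|/2,\qquad y=\Im z. \tag{1}$$

The *limiting support* $\mathcal S$ is the set of points $z$ such that every disc $O$ centred at $z$ satisfies $\limsup_N N^{-1}\mathbb E\,\#\{j:\lambda_j\in O\}>0$. This is the support of the limiting mean spectral distribution whenever that limit exists.

We write $\|X\|_s=(\mathbb E|X|^s)^{1/s}$. Constants $C$ may change from line to line, and are absolute unless a subscript shows a dependence.

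## 3 Method for measuring the spectrum outside the strip

We compare the characteristic polynomial with the polynomial obtained by ignoring all cycles. The statements in Section 4 can be read without this section.

### 3.1 The matching polynomial

For an induced subgraph $H$ of $G$, let

$$Z_H=\sum_{\mathfrak m}\ \prod_{e\in\mathfrak m}w_e\prod_{i\text{ not covered by }\mathfrak m}b_i ,$$

where $\mathfrak m$ runs over the matchings of $H$. Splitting the sum according to the partner of a node $i$ gives

$$Z_H=b_iZ_{H-i}+\sum_{k\sim i}w_{ik}Z_{H-i-k}. \tag{2}$$

On a tree, this is the recursion for the trivial cavity solution of [1].

If all $\Re b_i>0$, induction on (2) gives the theorem of Heilmann and Lieb [12]: $Z_H\neq0$ and $\Re(Z_H/Z_{H-i})\ge\Re b_i$. Changing the sign of every $b_i$ multiplies $Z_H$ by $(-1)^{|H|}$. Hence the zeros of $z\mapsto Z_G$ lie in $\Sigma$, and

$$|Z_{H-i}/Z_H|\le1/|\Re b_i| \tag{3}$$

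whenever the $\Re b_k$ are all positive or all negative.

In the permutation expansion of $\det\mathbf B$, fixed points and transpositions form a matching (compare [13]). Therefore

$$R(z):=\frac{\det\mathbf B(z)}{Z_G(z)}=1+\sum_{\mathcal C\ne\emptyset}\pm W_{\mathcal C}\,\frac{Z_{G-\mathcal C}}{Z_G}. \tag{4}$$

Here $\mathcal C$ runs over the families of node-disjoint oriented cycles of $G$ of length at least $3$, and $W_{\mathcal C}$ is the product of the $W_{ij}$ along their arcs. Cycle expansions have been used to locate outliers of matrices with independent entries in [14, 15].

### 3.2 A sum rule for the excess

The next identity is a half-plane Jensen formula, known in control theory as Bode's integral [16].

**Lemma 1.** *For every realisation,*

$$\mathcal D_N=\frac1{2\pi}\sum_\pm\int_{\mathbb R}\log|R(e_\pm+\mathrm iy)|\,dy .$$

*Proof.* Let $\nu_j$ be the zeros of $Z_G$. By (4), $R=1+O(z^{-3})$ at infinity. Hence $R=\prod_j(z-\lambda_j)/(z-\nu_j)$ and $\sum\lambda_j=\sum\nu_j$. For real $e$,

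$$\lim_{T\to\infty}\int_{-T}^T\big(\log|e+\mathrm iy-\lambda|-\log|y|\big)\,dy=\pi|\Re\lambda-e| .$$

Since $\Re\nu_j\le e_+$, the integral along the right edge equals

$$\pi\sum_j\big(|\Re\lambda_j-e_+|+\Re\nu_j-e_+\big)=2\pi\sum_j(\Re\lambda_j-e_+)_+ .$$

The left edge is treated in the same way. ∎

### 3.3 Fractional moments of cycles

We estimate (4) by fractional moments, following the approach of Aizenman and Molchanov [17] to localisation. Fix a non-real $z$. Each $Z_H$ is a polynomial in the weights with nonzero constant term, so it is almost surely nonzero.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent, each distributed as $u$ or as $ul$. Let $P=\gamma_0+\sum_k\gamma_k\xi_k$, with complex coefficients that are not all zero. Then*

$$\|\gamma_k/P\|_{1/2}\le C\quad(k\ge1),\qquad\|\gamma_0/P\|_{1/2}\le C(1+n).$$

*Proof.* Both densities lie in $L^3[0,3]$, so Hölder's inequality gives $\sup_{\gamma\in\mathbb C}\mathbb E|\xi_k+\gamma|^{-1/2}<\infty$. This proves the first bound. If $|\gamma_k|\le|\gamma_0|/(6n)$ for all $k\geq1$, then $|P|\ge|\gamma_0|/2$. Otherwise the second bound follows from the first. ∎

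Applied to (2), the lemma gives, for a node $i$ and an edge $ij$ of $H$,

$$\Big\|\frac{Z_{H-i}}{Z_H}\Big\|_{1/2}\le\frac{C(1+\deg_Hi)}{|b_i|}, \tag{5}$$

$$\Big\|\frac{Z_{H-i-j}}{Z_H}\Big\|_{1/2}\le C. \tag{6}$$

In (5) only the weights at $i$ are averaged, and in (6) only $w_{ij}$. These variables are absent from the graph that remains. We can therefore remove nodes successively and multiply the bounds, conditioning at each step on the remaining weighted graph. We call this *peeling*.

**Lemma 3.** *Let $0<s\le1$ and let $\mathcal G$ be an event. Suppose that every family $\mathcal C$ of disjoint oriented cycles of the complete graph, with lengths $\ell_1,\ell_2,\ldots\ge3$, satisfies*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big|W_{\mathcal C}\frac{Z_{G-\mathcal C}}{Z_G}\Big|^s\ \Big|\ \mathcal C\subset G\Big]\le\prod_kf(\ell_k). \tag{7}$$

*Then*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\log^+|R(z)|\big]\le\frac1s\sum_{\ell\ge3}\frac{c^\ell f(\ell)}\ell . \tag{8}$$

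*Proof.* Let $T_s$ be the sum of the $s$-th powers of the moduli of the terms with $\mathcal C\ne\emptyset$ in (4). Then $|R|^s\le1+T_s$. There are at most $N^\ell/\ell$ oriented $\ell$-cycles, each present with probability $(c/N)^\ell$. Hence

$$1+\mathbb E[\mathbf 1_{\mathcal G}T_s]\le\exp\sum_{\ell\ge3}c^\ell f(\ell)/\ell .$$

Jensen's inequality concludes the proof. ∎

## 4 Main results and phase diagram

**Theorem 1 (bounded excess).**

*(a) There are absolute constants $c_0>1$ and $C$ such that, in both ensembles, for $1\le c\le c_0$ and every $d\ge0$ or $d_x\in[0,1]$,*

$$\limsup_{N\to\infty}\mathbb E\,\mathcal D_N\le C .$$

*(b) For Interaction-like matrices with any $c>0$, we have $\limsup_N\mathbb E\,\mathcal D_N<\infty$ if*

$$c\,\Big(\frac{\sqrt3}{2d}\Big)^s<1-s^2\quad\text{for some }s\in(0,1). \tag{9}$$

*(c) Under the assumptions of (a) or (b),*

$$\lim_{\ell_0\to\infty}\limsup_{N\to\infty}\mathbb E\big[\mathcal D_N\ \big|\ \operatorname{girth}(G)>\ell_0\big]=0 .$$

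Condition (9) holds for $d\ge1.54\,c^2$, by taking $s=1/2$. For large $c$ it holds for $d\ge Cc\log c$, by taking $s=1-1/\log c$.

In these regimes, the expected number of eigenvalues at distance more than $\varepsilon$ from the strip is $O(1/\varepsilon)$. The real part of the leading eigenvalue is bounded in mean, as predicted in [2, 3].

Each event $\{\operatorname{girth}(G)>\ell_0\}$ has a positive limiting probability. So (c) shows that, for every $\varepsilon>0$, the *entire* spectrum lies within $\varepsilon$ of the strip with probability bounded away from zero.

The order of the bound is optimal. With probability bounded away from zero, $G$ has an isolated triangle that is nearly unidirectional and has an eigenvalue at a fixed distance from the strip.

**Theorem 2 (the strip is filled).** *Let $c>1$, in either ensemble and at any disorder. For every disc centred in $\Sigma$ there is $\alpha>0$ such that, for large $N$, the giant component has on average at least $\alpha N$ eigenvalues in the disc. In particular $\Sigma\subset\mathcal S$.*

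**Theorem 3 (extensive excess).** *There is $c_1<\infty$ such that Interaction-like matrices with $c\ge c_1$ and $0\le d\le c^{1/5}$ satisfy $\mathbb P(\mathcal D_N\ge N)\to1$ as $N\to\infty$.*

These theorems settle three parts of the phase diagram.

- **Low connectivity, $1<c\le c_0$.** Here $\mathcal S=\Sigma$ at every disorder. For $d=0$ the support is the imaginary axis. No part of the support lies to the right of the real segment, so the discontinuous transition line of [1] has already reached zero disorder at $c_0$.

- **Strong disorder.** For $c>1$ and under (9), again $\mathcal S=\Sigma$. This justifies, in that regime, the use of $d$ in [1] as the right end of the spectrum. More generally, whenever the support does not extend beyond $e_+$, Theorem 2 makes its right boundary the whole vertical line $\Re z=e_+$. Regions $D$ and $E$ of [1] thus have the same limiting right boundary, with neither a spike nor an indentation.

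- **High connectivity.** Under the assumptions of Theorem 3, $\mathcal S$ is strictly larger than $\Sigma$. This follows because $N^{-1}\mathbb E\sum_j|\lambda_j|^2$ is bounded.

The cavity criterion of [1, 2] places a point in the spectrum when the mean of a perturbation $h$ diverges under iteration. For $d=0$ and real $z>0$, up to the sign convention for $g$, the iteration is

$$g_{n+1}=\Big(z+\sum_{k=1}^{K}u_kl_k\,g_{n,k}\Big)^{-1},\qquad h_{n+1}=g_{n+1}^2\sum_{k=1}^Ku_k^2\,h_{n,k}. \tag{10}$$

Here $K$ is Poisson with mean $c$, and the $(g_{n,k},h_{n,k})$ are independent copies of $(g_n,h_n)$. With exact averages, this criterion misses the phase of Theorem 1(a).

**Proposition 4.** *Let $c>0$ and $0<z<\exp(-9e^c/(4c))$. If $g_0\ge0$ and $h_0>0$ in (10), then $\mathbb Eh_n\to\infty$.*

For $1\le c\le c_0$, these points lie outside $\mathcal S$.

## 5 Discussion

Percolation and the broadening of the spectrum are different transitions. For Interaction-like matrices at any fixed disorder, the excess is of order one just above $c=1$ and of order $N$ at large $c$. In the first regime, the number of cycles grows exponentially with their length, but their fractional moments in (4) decay faster.

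The results also clarify what the stability analysis of the trivial solution measures. Any computed boundary that enters the strip underestimates the support, by Theorem 2. Outside the strip, the criterion based on the mean can overestimate it, by Proposition 4. That mean is driven by rare chains, as for directed polymers on trees [18]. A finite population may well miss these chains, and so come closer to the true boundary than the exact average does. We have not proved this.

Our argument gives no useful numerical value for $c_0$, so it explains the early vanishing of the transition line in [1] only qualitatively. We do not show that a single threshold separates bounded from extensive excess, and Theorem 3 covers only Interaction-like matrices. Nor do we determine the weight of the real segment, or the imaginary part of the leading eigenvalue at finite $N$.

## Appendix A. Bounding the excess

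Throughout this appendix, $z=e_\pm+\mathrm iy$ with $y\ne0$.

### A.1 Large imaginary parts and strong disorder

Condition on $\mathcal C\subset G$ and peel its nodes one at a time, bounding each outgoing arc by $\sqrt3$. When a node is removed, its degree is at most $2$ plus a binomial variable of mean at most $c$, independent of the remaining graph. By (1) and (5), averaging also over this degree,

$$\big\|\sqrt3\,Z_{H-i}/Z_H\big\|_{1/2}\le C(3+c)/|y|. \tag{11}$$

Thus (7) holds with $s=1/2$, with $\mathcal G$ the sure event, and with $f(\ell)=(C(3+c)/|y|)^{\ell/2}$. Lemma 3 gives

$$\mathbb E\log^+|R(z)|\le C_c|y|^{-3/2}\qquad\text{for }|y|\ge y_c. \tag{12}$$

The constants $C_c$ and $y_c$ can be taken uniform over $c\le2$.

For Interaction-like matrices with $d>0$, the variables $|\Re b_i|$ are independent and uniform on $[0,2d]$. By (3), the bound (7) holds for every $y$ with

$$f(\ell)=\big(\mathbb Eu^s\ \mathbb E|\Re b_1|^{-s}\big)^\ell=\Big(\frac{(\sqrt3/(2d))^s}{1-s^2}\Big)^\ell .$$

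Under (9), the series in (8) converges. Use this for $|y|\le y_c$ and (12) elsewhere. Lemma 1 then proves Theorem 1(b). ∎

### A.2 A single chain

At low connectivity, the decay comes from nodes with large effective diagonal entries. These act as barriers, an idea due to Simon and Spencer [19].

**Lemma 4.** *Let $L$ be even. Give the path $1,\dots,L$ fixed nonzero complex node weights $\beta_t$ in place of the $b_t$, and independent edge weights $w_t=w_{t,t+1}$ distributed as $ul$. If $i\le m<j$, with $i$ odd and $j$ even, then*

$$\Big\|\frac{\sqrt{w_1\cdots w_{L-1}}}{Z_{[1,L]}}\Big\|_{1/2}\le\frac{C^{\,i+L-j}}{|\beta_i\beta_m\beta_{m+1}\beta_j|^{1/2}} .$$

*Proof.* For $p\le q$, put $H=[p,L]$ and

$$\Gamma_{pq}=\sqrt{w_p\cdots w_{q-1}}\,\big|Z_{[q+1,L]}/Z_H\big| .$$

The matching polynomial of a path is a tridiagonal determinant. For $p<q$, the Desnanot–Jacobi identity therefore gives

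$$Z_{H-p}Z_{H-q}-Z_HZ_{H-p-q}=\pm\,w_p\cdots w_{q-1}\,Z_{[q+1,L]}^2 .$$

Hence

$$\Gamma_{pq}^2\le\Big|\frac{Z_{H-p}}{Z_H}\Big|\Big(\Big|\frac{Z_{H-q}}{Z_H}\Big|+\Big|\frac{Z_{H-p-q}}{Z_{H-p}}\Big|\Big).$$

Take the power $1/4$, and apply Cauchy–Schwarz and (5). This gives

$$\|\Gamma_{pq}\|_{1/2}\le C|\beta_p\beta_q|^{-1/2},$$

where only the edges meeting $[p,q]$ are averaged. For $p=q$ this is (5) itself.

Now peel the path from the left. Remove $[1,i-1]$ in pairs using (6), then $[i,m]$, then $[m+1,j]$, and finally $[j+1,L]$ in pairs. Each unused factor $\sqrt{w_t}$ is at most $\sqrt3$. ∎

### A.3 A chain attached to the graph

Call a weighted graph $H$ on at most $N$ nodes *$\kappa$-good* if both of the following hold.

1. Every component of $H$ has at most $\kappa N$ nodes.
2. For every interval that contains the diagonal variable ($a_1$ or $x_1$) with probability greater than $1/2$, at least $N/20$ isolated nodes of $H$ have their diagonal variable in that interval.

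Fix such an $H$, with $Z_H\neq0$. Add a path $P=(v_1,\dots,v_L)$ of new nodes, and possibly one prescribed edge from $v_L$ to a node of $H$. Add every other edge meeting $P$ independently with probability $c/N$. All new weights and diagonal variables are drawn independently from the model. Set

$$Y=\sqrt3\,\prod_{t<L}|W_{v_tv_{t+1}}|\ \big|Z_H/Z_{H\cup P}\big| .$$

**Lemma 5.** *There are absolute constants $L$ (even), $\kappa>0$, $s\in(0,1/(2L)]$ and $N_0$ such that $\mathbb EY^s\le e^{-s/2}$ whenever $1\le c\le2$, $N\ge N_0$ and $H$ is $\kappa$-good.*

*Proof. Step 1: reduction to a chain.* Let $\mathcal B$ be the event that $P$ has an additional internal edge, or that two edges from $P$ reach the same component of $H$. By property 1, for $N\ge1/\kappa$,

$$\mathbb P(\mathcal B)\le2L^2/N+4L^2\kappa+2L\kappa\le8L^2\kappa .$$

Define

$$\beta_t=b_{v_t}+\sum_{k\in H,\ k\sim v_t}w_{v_tk}\,\frac{Z_{H-k}}{Z_H}.$$

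These variables are independent and almost surely nonzero. They do not involve the weights of the path edges. Matching polynomials factorise over components, so outside $\mathcal B$ we have $Z_{H\cup P}=Z_H\,Z_{[1,L]}$, where the path carries the node weights $\beta_t$.

*Step 2: barriers occur with positive probability.* We claim that for each $K\ge1$ there is $\alpha_K>0$, depending only on $K$, such that for large $N$

$$\mathbb P(|\beta_t|\ge K)\ge\alpha_K\qquad(t<L).$$

If $\mathbb P(|b_1|\ge K)\ge1/2$, it is enough that $|b_{v_t}|\ge K$ and that $v_t$ has no neighbour in $H$.

Otherwise, note that the condition $|b_1|<K$ restricts the diagonal variable to an interval. By property 2, at least $N/20$ isolated nodes $k$ have $|b_k|<K$. For these nodes, $Z_{H-k}/Z_H=1/b_k$. At least $N/80$ of these numbers lie in one closed quadrant.

Suppose that $|b_{v_t}|<K$, and that $v_t$ has exactly $\lceil3K^2\rceil$ neighbours in $H$, all among those $N/80$ nodes and all attached with $w\ge1$. This event has probability bounded below in terms of $K$ alone. On it,

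$$|\beta_t|\ge\frac{3K^2}{\sqrt2\,K}-K\ge K .$$

*Step 3: choice of constants.* Consider the pairs $(1,2),(3,4),\dots,(L-3,L-2)$. Call a pair *$K$-heavy* if both its values $|\beta_t|$ are at least $K$. Let $\mathcal H$ be the event that some pair $(m,m+1)$ is $K$-heavy.

On $\mathcal H$, let $i$ be the first node of the first $1$-heavy pair, and $j$ the last node of the last one. Comparison with geometric variables gives

$$\mathbb E[(i+L-j)\mathbf 1_{\mathcal H}]\le4/\alpha_1^2 .$$

Put $\Phi=C(i+L-j)-\log K$ on $\mathcal H\setminus\mathcal B$, and $\Phi=CL$ elsewhere. Condition on everything except the weights of the path edges. For a suitable $C$,

$$\Big\|\sqrt3\,\sqrt{w_1\cdots w_{L-1}}\ Z_H/Z_{H\cup P}\Big\|_{1/2}\le e^{\Phi}. \tag{13}$$

On $\mathcal H\setminus\mathcal B$ this is Lemma 4. Elsewhere it follows by peeling $P$ in pairs with (6).

With the absolute constant $C_1=4C/\alpha_1^2$, we have

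$$\mathbb E\Phi\le C_1-\log K+(CL+\log K)\big[(1-\alpha_K^2)^{L/2-1}+8L^2\kappa\big].$$

Choose $K=e^{C_1+2}$, then $L$ large, and then $\kappa$ small. This gives $\mathbb E\Phi\le-1$, with $|\Phi|$ bounded by an absolute constant.

*Step 4: non-reciprocity is a second-order cost.* The variable $Y$ equals the modulus of the variable in (13) multiplied by $\prod_{t<L}\sqrt{u_t/l_t}$, where $u_t,l_t$ are the two moduli on the $t$-th path edge. We have $\mathbb E(u/l)^s=(1-s^2)^{-1}$. For $s\le1/4$, conditional Cauchy–Schwarz gives

$$\mathbb EY^s\le(1-s^2)^{-L/2}\,\mathbb Ee^{s\Phi}\le1-s+Cs^2 .$$

Any sufficiently small $s$ will do. ∎

### A.4 From chains to cycles

Fix the constants of Lemma 5. Choose $c_0\in(1,2]$ with

$$c_0\le e^{s/(4L)},\qquad 2(c_0-1)<\kappa .$$

Let $1\le c\le c_0$, and let $\mathcal G$ be the event that $G$ is $\kappa$-good.

The limiting fraction of nodes in the largest component is at most $2(c-1)$. The limiting fraction of isolated nodes is $e^{-c}>0.13$. Fixed deviations of either fraction have probability exponentially small in $N$ [20]. Applying the Dvoretzky–Kiefer–Wolfowitz inequality to the diagonal variables of the isolated nodes, we conclude that $\mathbb P(\mathcal G^c)$ is exponentially small. Gershgorin's theorem gives $\mathcal D_N\le2\sqrt3N^2$, so $\mathbb E[\mathcal D_N\mathbf 1_{\mathcal G^c}]\to0$.

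Condition on $\mathcal C\subset G$ and peel its cycles in turn. For a cycle of length $\ell=r+nL$ with $1\le r\le L$, first remove $r$ consecutive nodes one at a time. Then remove $n$ consecutive paths of $L$ nodes, following the orientation.

Each such path has at most one prescribed edge to the remaining graph, and that edge starts at its last node. This is the setting of Lemma 5. The factor $\sqrt3$ in $Y$ covers the outgoing arc.

On $\mathcal G$, every remaining graph is $\kappa$-good, because it is an induced subgraph of $G$ containing all the isolated nodes of $G$. We may thus bound $\mathbf 1_{\mathcal G}$ by the product of the indicators that the remaining graphs are good, and integrate successively. This argument places no restriction on the size of $\mathcal C$.

By (11), Lemma 5 and $sr\le1/2$, each cycle contributes at most

$$(C/|y|)^{sr}e^{-sn/2}\le f(\ell):=C\,(1+|y|^{-1/2})\,e^{-s\ell/(2L)} .$$

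Since $c\le e^{s/(4L)}$, Lemma 3 gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\log^+|R(z)|\big]\le C(1+|y|^{-1/2}).$$

Integrate this over $|y|\le y_c$ and use (12) elsewhere. Lemma 1 proves Theorem 1(a). ∎

### A.5 Removing the short cycles

On the event $\operatorname{girth}(G)>\ell_0$, only cycles longer than $\ell_0$ appear in (4). Each instance of (7) above was proved conditionally on $G-\mathcal C$. We may therefore insert the indicator of $\operatorname{girth}(G-\mathcal C)>\ell_0$ and gain its probability as a factor.

For fixed cycle lengths, that probability has the same positive limit as $\mathbb P(\operatorname{girth}(G)>\ell_0)$. Dominated convergence over the lists of lengths, in the proof of Lemma 3, gives

$$\limsup_N\mathbb E\big[\mathbf 1_{\mathcal G}\log^+|R(z)|\ \big|\ \operatorname{girth}(G)>\ell_0\big]\le\frac1s\sum_{\ell>\ell_0}\frac{c^\ell f(\ell)}\ell .$$

Here $s$, $f$ and $\mathcal G$ are those used above for the given range of $y$. The unconditional bounds, divided by $\mathbb P(\operatorname{girth}(G)>\ell_0)$, are integrable majorants. Reverse Fatou thus allows integration in $y$. The resulting integral tends to zero as $\ell_0\to\infty$, which proves Theorem 1(c). ∎

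## Appendix B. Filling the strip

Fix a disc centred in $\Sigma$. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in the disc and equal to $1$ on the concentric disc of half the radius.

A star whose diagonal variables all equal $a$, or all equal $x$, has the eigenvalues

$$a\pm\mathrm i\sqrt{\textstyle\sum w},\qquad\text{or}\qquad x\Big(-1\pm\mathrm i\sqrt{\textstyle\sum w}\Big).$$

By continuity, there is $m\ge1$ such that a random star with $m$ leaves has an eigenvalue in the smaller disc with probability $p>0$.

Call an edge $ki$ of the giant component a *stem* if the neighbours of $k$ are $i$ and exactly $m$ leaves. By the local convergence of the giant component, the expected number of stems is at least $\alpha N$ for some $\alpha>0$. We may assume that the giant has more than $2m+2$ nodes. The stars are then disjoint, and no attachment node $i$ belongs to one of them.

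Call a stem *weak* if $|W_{ki}|\le\eta$. This has probability $\eta/\sqrt3$. Condition on the graph and on the set of weak stems, and delete these stems one at a time. The detached stars keep their original distribution. After all deletions, the expectation of $\sum\varphi(\lambda_j)$, over the eigenvalues belonging to the former giant, is therefore at least $p\alpha\eta N/\sqrt3$.

Let $\mathbf B$ and $\mathbf B'$ be the matrices before and after one deletion. Since a stem is a bridge,

$$\frac{\det\mathbf B}{\det\mathbf B'}=1+|W_{ki}|\,\gamma,\qquad\gamma=|W_{ik}|\,(\mathbf B'^{-1})_{kk}\,(\mathbf B'^{-1})_{ii}.$$

The conditioning does not affect the entries in rows $i$ and $k$ of $\mathbf B'$. Expand $\det\mathbf B'$ along either row and apply Lemma 2. With (1) and Cauchy–Schwarz, this gives

$$\mathbb E|\gamma|^{1/4}\le C_m\,(\deg i)\,|y|^{-1/2}.$$

The variable $|W_{ki}|$ is uniform on $[0,\eta]$ and independent of $\gamma$. Averaging over it,

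$$\mathbb E\big|\log|1+|W_{ki}|\gamma|\big|\le C|\eta\gamma|^{1/4}.$$

Indeed, the left side is at most $2|\eta\gamma|$ if $|\eta\gamma|\le1/2$, and at most $C+\log(1+|\eta\gamma|)$ otherwise.

Now use

$$\sum_j\varphi(\lambda_j)=\frac1{2\pi}\int\nabla^2\varphi(z)\,\log|\det\mathbf B(z)|\,d^2z .$$

One deletion changes the expectation of this sum by at most $C_{m,\varphi}\,\eta^{1/4}\deg i$. All the deletions together change it by at most

$$C_{m,\varphi}\,\eta^{5/4}\ \mathbb E\sum_i(\deg i)^2\le C_{m,\varphi,c}\,\eta^{5/4}N .$$

For small $\eta$, this is less than half of $p\alpha\eta N/\sqrt3$. Theorem 2 follows. ∎

## Appendix C. Leaving the strip at high connectivity

Take $z=d+1$, so that $1\le b_i\le2d+1$. Put $\delta=c^{-1/4}$ and $t=\lceil\delta N\rceil$. In this appendix, $o(1)$ refers to $c\to\infty$, uniformly in $d\le c^{1/5}$. "With high probability" refers to $N\to\infty$ at fixed large $c$. We first prove that, with high probability,

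$$\frac1N\log|\det\mathbf B(z)|\ge\frac12\log c-\frac12-o(1). \tag{14}$$

### C.1 Singular values

The Hermitisation of $\mathbf W$ is a weighted adjacency matrix of the bipartite double cover of $G$. Its local limit is the Poisson($c$) Galton–Watson tree with independent weights distributed as $u$, up to irrelevant signs.

By the standard convergence theorem for such limits [21], the symmetrised singular value distribution of $\mathbf W/\sqrt c$ converges in probability to a law $\nu_c$. Its Poisson transform $m=\int\eta\,(x^2+\eta^2)^{-1}\nu_c(dx)$ equals $\mathbb Eh$, where

$$h\overset{\rm law}=\frac1{\eta+S},\qquad S=\frac1c\sum_{k=1}^{\mathrm{Poi}(c)}u_k^2h_k .$$

Here $\mathbb ES=m$ and $\operatorname{Var}S\le2m/(c\eta)$. Chebyshev's inequality for the event $S<m/2$ gives

$$m\le\frac2m+\frac8{mc\eta^2}.$$

Consequently,

$$\nu_c([-\eta,\eta])\le2\eta m\le7\eta\qquad\text{for }\eta\ge c^{-1/2}. \tag{15}$$

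The variance bound also shows that $m$ tends to the positive root of $m(\eta+m)=1$ as $c\to\infty$. So $\nu_c$ tends to the standard semicircle law, whose logarithmic moment is $-1/2$.

### C.2 A reservoir of paths

Let $U$ consist of the first $10t$ nodes. For a set $Y$ of nodes, let $\partial Y$ be its set of neighbours in $U\setminus Y$.

With high probability, any two disjoint sets of $t$ nodes are joined by an edge. Indeed, the failure probability is at most $4^Ne^{-\sqrt cN}$. On this event,

$$|Y|\ge t\quad\Longrightarrow\quad|Y\cap U|+|\partial Y|>9t. \tag{16}$$

We use a standard cleaning argument for expanders (see [22]). Let $F$ be a largest set with $|F|\le2t$ and $|\partial F|\le|F|$. By (16), $|F|<t$. By maximality, every nonempty $Y$ disjoint from $F$ with $|Y|\le t$ satisfies

$$|\partial Y\setminus F|>|Y|. \tag{17}$$

Let $V$ be the complement of $U\cup F$, and let $I,I'\subset V$ have $2t$ elements each. Regard $I$ and $I'$ as disjoint copies. We claim that there are $2t$ disjoint directed paths from $I$ to $I'$ whose interiors are nonempty and lie in $U\setminus F$.

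Otherwise, Menger's theorem gives a separating set $T$ with $|T|<2t$. Let $Y\subset I\cup(U\setminus F)$ be the set reachable from $I\setminus T$ while avoiding $T$. Then

$$\partial Y\setminus F\subset T\cap U,\qquad |Y|\ge2t-|T\cap I|>|T\cap U| .$$

So (17) forces $|Y|>t$, and (16) gives $|Y\cap U|>6t$. The same holds for the set from which $I'\setminus T$ can be reached. These two sets meet in $U$, which contradicts the choice of $T$.

### C.3 The determinant

The restriction of $\mathbf W$ to the complement of $U$ is a matrix of the same type, with connectivity $c(1-10\delta)$. By (15), with high probability at most $t$ of its singular values are below $\delta\sqrt c/8$. Adding the diagonal of $\mathbf B$ changes the others by factors $1+o(1)$, because $2d+1=o(\delta\sqrt c)$.

Deleting the rows and columns in $F$ shifts singular value indices by at most $2|F\setminus U|$. Hence the product of the $|V|-2t$ largest singular values of $\mathbf B_{V,V}$ is bounded below by a product of singular values of $\mathbf B_{U^c,U^c}$. That product omits between $t$ and $2t$ of the smallest values, and at most $2t$ of the largest.

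The logarithm is uniformly integrable on the retained values, by (15) near zero and by the second moment near infinity. Also $\delta\log c\to0$. The product is therefore at least

$$\exp\big[N\big(\tfrac12\log c-\tfrac12-o(1)\big)\big].$$

By Cauchy–Binet and $\binom N{2t}=e^{o(1)N}$, the largest minor $\det\mathbf B_{V\setminus I,V\setminus I'}$ with $|I|=|I'|=2t$ satisfies the same lower bound in modulus.

Choose this pair $I,I'$ and the paths of Section C.2. These choices depend only on the graph, the signs, the diagonal and the entries inside $V\times V$. We condition on these data.

Take as pivots the arcs of the paths, together with the diagonal positions of the unused nodes of $U\cup F$. These positions, at most $13t$ of them, match the rows $I\cup U\cup F$ with the columns $I'\cup U\cup F$.

Starting from $\mathbf B$, delete the row and column of one pivot at a time. By Lemma 2, the ratio of the new determinant to the old one has $\|\cdot\|_{1/2}$ at most $C(1+\deg r)$, where $r$ is the pivot row. For an arc, we average only its entry. For a diagonal pivot, we average its row and use $b_r\ge1$. None of these variables was conditioned on, and none appears at a later step.

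With high probability the total degree is at most $2cN$. By concavity, the logarithms of these bounds then sum to $O(\delta\log c)N=o(1)N$. Markov's inequality proves (14).

### C.4 Comparison with a spectrum confined to the strip

Counting closed walks on the local tree shows that $N^{-1}\operatorname{Tr}(\mathbf A/\sqrt c)^k$ converges in probability as $N\to\infty$. As $c\to\infty$, only walks that cross each of their edges exactly twice and use no diagonal entry survive. The limit thus tends to $0$ for odd $k$, and to $(-3/4)^{k/2}\mathrm{Cat}_{k/2}$ for even $k$.

The same counting bounds the limit of $N^{-1}\operatorname{Tr}(\mathbf A\mathbf A^T/c)^k$ uniformly in $c$. By Weyl's inequality, this bounds the absolute moments of the eigenvalues of $\mathbf A/\sqrt c$.

Suppose that Theorem 3 fails along a sequence $c_n\to\infty$, $d_n\le c_n^{1/5}$. We can then choose realisations $\mathbf A_n$ that satisfy $\mathcal D_N<N$, the bound (14), and the first $n$ moment estimates up to an error $1/n$.

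Let $\rho_n$ be the eigenvalue distribution of $\mathbf A_n/\sqrt{c_n}$. Then

$$\int|\Re\zeta|\,d\rho_n\le(1+d_n)/\sqrt{c_n}\to0 .$$

Every limit point of $\rho_n$ therefore lives on the imaginary axis. Its moments identify it as the semicircle law of variance $3/4$ on that axis. Upper semicontinuity of the logarithm gives

$$\limsup_n\int\log\Big|\frac{d_n+1}{\sqrt{c_n}}-\zeta\Big|\,d\rho_n\le\frac12\log\frac34-\frac12<-\frac12 .$$

This contradicts (14). ∎

## Appendix D. Divergence of the mean perturbation

Let $\psi(g)=g^{-1}\mathbf 1\{1\le g\le1/z\}$ and $q_n=\mathbb E[h_n\psi(g_n)]$. Then $\mathbb Eh_n\ge q_n$. Considering a single neighbour with small $ul$ shows that $q_1>0$.

A direct integration gives

$$\mathbb E[u^2;\ ul\in dw]=\tfrac12(1-w^2/9)\,dw\ge\tfrac49\,dw\qquad(0\le w\le1).$$

Fix $g\ge1$ and put $g'=(z+wg)^{-1}$. As $w$ runs over $[0,1]$, the value $g'$ covers $[1,1/z]$, and $|dg'|=g\,g'^2dw$. Hence

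$$\mathbb E\big[u^2g'^2\psi(g')\big]\ge\frac4{9g}\int_1^{1/z}\frac{dg'}{g'}\ge\frac49\log(1/z)\,\psi(g).$$

Keeping only the event $K=1$ in (10), we obtain

$$q_{n+1}\ge\tfrac49\,ce^{-c}\log(1/z)\,q_n .$$

The factor exceeds $1$ under the assumption of Proposition 4. ∎
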